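# On the Limits of Invariance of Observability: A Semimartingale Dichotomy for Linear Control Systems with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $dx=(Ax+Bu)\,dt+\sum_iC_ix\,dZ^i$ in the Wong–Zakai sense. The $Z^i$ are independent copies of a Gaussian process with stationary increments whose paths are Hölder continuous but not absolutely continuous. Controls are adapted to a Gaussian filtration that may contain side information with stationary increments. Under a moment hypothesis on the fundamental matrix, we prove a dichotomy for approximate controllability in arbitrarily short time. If $Z$ is a semimartingale near time zero, the criterion is the one known for Brownian motion. Otherwise it is a Kalman-type rank condition on all products of $A,C_1,\dots,C_d$ applied to $B$. In the second case the rank condition also characterizes exact null controllability, provided the predictable part of small increments obeys a power law. This covers fractional Brownian motion with $H\neq1/2$ (and $H>1/4$ if $d\ge2$), for which we find the sharp small-time cost. For Brownian motion plus an independent fractional Brownian motion with $H>1/2$, the criterion changes at $H=3/4$. At that value, for scalar noise, approximate and null controllability have different criteria.

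**Keywords.** Stochastic control system, observability, null controllability, Kalman rank condition, fractional Brownian motion, semimartingale

**AMS subject classifications.** 93B05, 93B07, 93E03, 60G15, 60G22

## 1 Introduction

We ask what happens to observability and controllability when the law of the noise, or the information available to the controller, is changed.

Guo, Yu and Zhang [10] showed that the observability of a backward stochastic differential equation (BSDE) with constant coefficients does not depend on which Brownian motion, with its natural filtration, drives it. They used this to characterize stabilizability. Guo and Yu [9] extended the invariance to Hilbert spaces and repaired a time-shift argument in [10].

For Brownian noise the algebraic criteria are now known. Peng [17] treated exact controllability, and Buckdahn, Quincampoix and Tessitore [2] and Goreac [8] treated approximate controllability. Lü and Wang [13] recently proved that null and approximate controllability are equivalent and gave rank tests. These criteria show that noise can destroy controllability. The standard example (see [14]) is

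$$dx_1=u\,dt,\qquad dx_2=x_1\,dt+x_1\,dZ. \tag{1.1}$$

It is controllable when $Z=0$, but not when $Z$ is a Brownian motion in the controller's filtration.

These results rest on Itô calculus. To our knowledge, no criterion was available for Wong–Zakai equations with adapted controls and a multiplicative noise that is not a semimartingale. Under the hypotheses stated below, our contributions are as follows.

a) We identify the Gaussian noises and filtrations to which the Brownian criterion for approximate controllability extends. They are exactly those for which the noise is a semimartingale near time zero. All others obey one rank condition, which does not depend on the noise.

b) Under a power-law condition on prediction, we show that this rank condition gives exact null controls with moments of any prescribed order. Thus (1.1) is null controllable for fractional Brownian motion with every Hurst index except $1/2$.

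c) For fractional Brownian motion with $H\ne1/2$ we determine the small-time cost. Up to constants, adapted controls cost no more than controls that know the whole path in advance.

d) We exhibit a borderline noise for which the equivalence in [13] between approximate and null controllability fails.

Several ideas come from earlier work. The rank condition has the form of those in [17] and [5], which concern backward Brownian systems. Small-scale predictability of fractional Brownian motion was exploited by Rogers [18] for arbitrage, and in [16] to represent random variables as pathwise integrals. The threshold $3/4$ for the semimartingale property is due to Cheridito [4]. Our main estimate is related to the Norris lemmas of [1, 11], but it must tolerate an arbitrary unknown martingale, and for this reason it fails for Brownian motion in its natural filtration. The final iteration follows Lebeau–Robbiano [12] and Miller [15]. The cost estimate is an analogue of Seidman's theorem [19].

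Section 2 contains preliminaries and Section 3 states the main results. Sections 4 and 5 prove them. The Appendix verifies our moment hypothesis for the examples.

**Notations.** Positive constants $c$ may change from line to line, and $f\asymp g$ means $f/c\le g\le cf$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and $\Delta_\varepsilon f(s):=f(s+\varepsilon)-f(s)$. For a family of random variables $\xi$ and numbers $\rho>0$, we write $\xi=\mathcal O(\rho)$ if

$$\|\xi\|_r\le \exp(cr^c)\,\rho\quad\text{for all }r\ge1,$$

with one $c$ for the whole family. Such bounds can be added, multiplied and conditioned. The plain symbol $O$ has its usual meaning as $\varepsilon\to0$.

Let $Y^1,\dots,Y^d$ be independent copies of a continuous, centered, $\mathbb R^l$-valued Gaussian process with stationary increments that vanishes at $0$. The first coordinate $Z^i$ of $Y^i$ is the $i$-th noise, and $Z:=(Z^1,\dots,Z^d)$. The other coordinates are side information. Let $\mathbb F=\{\mathcal F_t\}$ be the completed filtration generated by the $Y^i$, and let $E_t:=E(\cdot|\mathcal F_t)$. If $l=1$, we call $\mathbb F$ the natural filtration.

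The progressively measurable elements of $L^p((0,T)\times\Omega)$ form the space $L^p_{\mathbb F}(0,T)$. We use progressively measurable versions of conditional expectations, and perform Itô calculus in the right-continuous hull of $\mathbb F$. The control system is

$$dx=(Ax+Bu)\,dt+\sum_{i=1}^dC_ix\,dZ^i,\qquad x(0)=x_0\in\mathbb R^n, \tag{1.2}$$

with constant matrices $A,C_i\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$.

## 2 Preliminaries

### 2.1 The fundamental matrix

Put $V(\varepsilon):=\varepsilon+E|Z^1(\varepsilon)|^2$. Our standing hypothesis **(H)** has two parts.

**(H1)** $V(\varepsilon)=O(\varepsilon^{2\alpha})$ for some $\alpha\in(0,1/2]$.

**(H2)** Let $A,C_i$ be square matrices of any common size. Solve $\dot\Phi=(A+\sum_iC_i\dot Z^i)\Phi$, $\Phi(0)=I$, with $Z$ replaced by its piecewise linear interpolations. As the mesh tends to zero, the solutions converge locally uniformly in probability to an invertible process $\Phi$. With $\Psi:=\Phi^{-1}$ and $\Phi(t,s):=\Phi(t)\Psi(s)$,

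$$\Phi(t,s)=I+\sum_iC_i\big(Z^i(t)-Z^i(s)\big)+\mathcal O\big(V(|t-s|)\big). \tag{2.1}$$

This estimate is uniform for $s,t$ (in either order) in a bounded interval and for matrices in a bounded set.

In particular $\Phi(t,s)=\mathcal O(1)$ and $\Phi(t,s)-I=\mathcal O(V(|t-s|)^{1/2})$. The solution of (1.2) is defined by

$$x(t)=\Phi(t)\Big(x_0+\int_0^t\Psi(s)Bu(s)\,ds\Big). \tag{2.2}$$

For Brownian motion this is the Stratonovich solution. Below, $w$ is a Brownian motion and $W^H$ is an independent fractional Brownian motion with Hurst index $H$.

**Lemma 2.1.** *Hypothesis (H) holds in the following cases.*

*(a) $d$ is arbitrary, and $Z=W^H$ with $H\in(1/4,1)$, or $Z=w+W^H$ with $H\in(1/2,1)$.*

*(b) $d=1$, (H1) holds, and on bounded intervals the Cameron–Martin space of $Z$ embeds continuously into the paths of finite $q$-variation for some $q<2$. This includes $W^H$ for every $H\in(0,1)$.*

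The proof is in the Appendix.

### 2.2 Prediction of the noise

Define

$$\mu_\varepsilon(s):=E_s\Delta_\varepsilon Z(s)\in\mathbb R^d,\qquad \pi(s,\varepsilon):=\|\mu^1_\varepsilon(s)\|_2 .$$

For an interval $J$, let $\mathcal H_J\subset L^2(\Omega)$ be the closed span of the increments within $J$ of the coordinates of $Y^1$. Then $\mu_\varepsilon^1(s)$ is the projection of $\Delta_\varepsilon Z^1(s)$ onto $\mathcal H_{[0,s]}$. By stationarity, $\pi$ is nondecreasing in $s$.

We call $Z$ *regular* if it is an $\mathbb F$-semimartingale on $[0,t]$ for some $t>0$, and *singular* otherwise. We also use the following condition.

**(P)** There is $\beta\in(0,1)$ such that, for every $t>0$, $\pi(t,\varepsilon)\asymp\varepsilon^\beta$ as $\varepsilon\to0$.

The semimartingale characterization in the next lemma is essentially classical (compare [20]).

**Lemma 2.2.** *Assume (H1).*

*(a) The following are equivalent: $Z$ is regular; $\pi(t,\varepsilon)=O(\varepsilon)$ for some $t>0$; $\pi(t,\varepsilon)=O(V(\varepsilon))$ for some $t>0$. In this case $V(\varepsilon)=O(\varepsilon)$ and, on some interval $[0,t]$,*

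$$Z=\sigma w+\int_0^\cdot a(s)\,ds . \tag{2.3}$$

*Here $w$ is an $\mathbb F$-Brownian motion and $a$ is adapted, Gaussian and bounded in $L^2(\Omega)$. Moreover $\sigma>0$ unless the paths of $Z$ are almost surely absolutely continuous.*

*(b) Under (P), $Z$ is singular and $V(\varepsilon)=O(\varepsilon^{\beta+2\gamma})$ for some $\gamma\in(0,1/2)$.*

**Proof.** We work with one component. Expanding the variance of $Z(2\varepsilon)=Z(\varepsilon)+\Delta_\varepsilon Z(\varepsilon)$ gives

$$2V(\varepsilon)\le V(2\varepsilon)+2V(\varepsilon)^{1/2}\pi(t,\varepsilon)\qquad(\varepsilon\le t). \tag{2.4}$$

If $\pi(t,\varepsilon)=O(V(\varepsilon))$, then $f(\varepsilon):=V(\varepsilon)/\varepsilon$ satisfies $(1-c\varepsilon^\alpha)f(\varepsilon)\le f(2\varepsilon)$. Iteration shows that $f$ is bounded near $0$. Since $\varepsilon\le V(\varepsilon)$, the two conditions on $\pi$ are equivalent.

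Suppose that they hold. Along a sequence $\varepsilon\to0$, $\mu_\varepsilon/\varepsilon$ has a weak limit $a$ in $L^2((0,t)\times\Omega)$, with $a(s)\in\mathcal H_{[0,s]}$ and $\|a(s)\|_2\le c$. For $s<s'\le t$, continuity gives

$$E_s\int_s^{s'}\varepsilon^{-1}\mu_\varepsilon(r)\,dr\to E_s\big(Z(s')-Z(s)\big).$$

Hence $Z-\int_0^\cdot a$ is a continuous martingale, jointly Gaussian with $Y^1$. The variance of its increment over $[s,s']$ is $\lim_k kE|Z((s'-s)/k)|^2$. This is additive and depends only on $s'-s$, so it equals $\sigma^2(s'-s)$. This proves (2.3). If $\sigma=0$, stationarity gives absolute continuity on all bounded intervals.

Conversely, let $Z$ be a semimartingale on $[0,2t]$ and put $s_j=j\varepsilon$. The sums

$$\sum_j|\Delta_\varepsilon Z(s_j)|^2,\qquad \sum_j\operatorname{sgn}(\mu_\varepsilon(s_j))\,\Delta_\varepsilon Z(s_j),$$

taken over $s_j+\varepsilon\le2t$, are bounded in probability. A sum $X$ of squares, or of absolute values, of centered Gaussian variables satisfies $\|X\|_2\le2\|X\|_1$. By the Paley–Zygmund inequality, such sums are bounded in mean when they are bounded in probability. So the first sum is bounded in mean. The second therefore differs from $\sum_j|\mu_\varepsilon(s_j)|$ by a martingale sum bounded in $L^2$. It follows that $\sum_j\pi(s_j,\varepsilon)\le c$, and so $\pi(t,\varepsilon)=O(\varepsilon)$.

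Under (P), singularity follows from (a). Choose $\beta'\in(\beta,\min\{1,2\beta\})$ and $\theta\in(0,2-2^{\beta'})$. By (2.4), $(2-\theta)V(\varepsilon)\le V(2\varepsilon)+c\varepsilon^{2\beta}$. Iteration shows that $V(\varepsilon)/\varepsilon^{\beta'}$ is bounded. ∎

The next lemma says that, for singular noise, predictions at different scales point in all directions of $\mathbb R^d$. Write $s_{\min}$ for the least singular value.

**Lemma 2.3.** *Assume (H1) and let $Z$ be singular. There is a sequence $\varepsilon_j\downarrow0$, with $\pi_j:=\pi(1/4,\varepsilon_j)>0$ and $\sum_jV(\varepsilon_j)/\pi_j<\infty$, which has the following property.*

*For $s\in[1/2,1]$, put $g_j(s):=\mu_{\varepsilon_j}(s)/\pi_j$. Let $G_k(s)$ be the $d\times d$ matrix with columns $g_j(s)$, $(k-1)d<j\le kd$. Then, for all $\vartheta>0$,*

$$P\big(s_{\min}(G_k(s))\le\vartheta\,\big|\,G_1(s),\dots,G_{k-1}(s)\big)\le4d^2\vartheta . \tag{2.5}$$

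*Under (P), one can take $\varepsilon_j=\kappa^{2j}$ with a fixed small $\kappa$.*

**Proof.** **Step 1: Choice of scales.** Put $\pi^*(\ell):=\sup_{r\le\ell}\pi(1,r)$. We choose $\varepsilon_j,\ell_j\in(0,1/4]$ so that

$$2\pi^*(\ell_k)\sum_{j\le k}\frac1{\pi_j}+\frac{\pi^*(\ell_k)}{\ell_k}\sum_{j>k}\frac{\varepsilon_j}{\pi_j}\le\frac14\quad\text{for all }k. \tag{2.6}$$

Given $\varepsilon_1,\dots,\varepsilon_k$, take $\ell_k$ so small that the first term is at most $1/8$. By Lemma 2.2(a), we can then take $\varepsilon_{k+1}<\varepsilon_k/2$ with

$$V(\varepsilon_{k+1})/\pi_{k+1}\le2^{-k-4}\min_{i\le k}\{1,\ell_i/\pi^*(\ell_i)\}.$$

Under (P), take instead $\varepsilon_j=\kappa^{2j}$ and $\ell_j=\kappa^{2j+1}$. The left side of (2.6) is then at most $c(\kappa^\beta+\kappa^{1-\beta})$, and summability follows from Lemma 2.2(b).

**Step 2: Linear independence.** For a finitely supported real sequence $(a_j)$, put $\Gamma:=\|\sum_ja_jg_j^1(s)\|_2$. We claim that

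$$\max_j|a_j|\le4\Gamma . \tag{2.7}$$

For $r\in[0,1/4]$, let $X_\varepsilon(r)$ be the projection of $\Delta_\varepsilon Z^1(s+r)$ onto $\mathcal H_{[s-1/4,s]}$. Since $[s-1/4,s]\subset[r,s+r]$, stationarity gives

$$\|X_\varepsilon(0)\|_2=\pi(1/4,\varepsilon),\qquad \|X_\varepsilon(r)\|_2\le\pi(1,\varepsilon),\qquad\Big\|\sum_j a_jX_{\varepsilon_j}(r)/\pi_j\Big\|_2\le\Gamma .$$

Rearranging increments, we also have

$$X_\varepsilon(r)-X_\varepsilon(0)=X_r(\varepsilon)-X_r(0),\qquad\int_0^\ell X_\varepsilon(r)\,dr=\int_0^\varepsilon X_\ell(r)\,dr .$$

Thus the average of $X_\varepsilon$ over $[0,\ell]$ lies within $2\pi^*(\ell)$ of $X_\varepsilon(0)$, and its norm is at most $\varepsilon\pi^*(\ell)/\ell$. Average over $[0,\ell_k]$, using the first fact for $j\le k$ and the second for $j>k$. By (2.6),

$$\Big\|\sum_{j\le k}a_jX_{\varepsilon_j}(0)/\pi_j\Big\|_2\le\Gamma+\tfrac14\max_j|a_j| .$$

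Comparing $k$ with $k-1$ gives $|a_k|\le2\Gamma+\frac12\max_j|a_j|$, which proves (2.7).

**Step 3: Small singular values.** Given the earlier matrices, the rows of $G_k(s)$ are independent Gaussian vectors. By (2.7), each has conditional covariance at least $I/(16d)$.

If $s_{\min}(G_k(s))\le\vartheta$, some row is within $\sqrt d\,\vartheta$ of the span of the others. Pair that row with a unit vector orthogonal to the other rows and determined by them. The bound on the Gaussian density shows that, for each row, this event has conditional probability at most $4d\vartheta$. Summing over the rows gives (2.5). ∎

## 3 Control problem and main results

Let $\mathcal R$ be the smallest subspace that contains the range of $B$ and is invariant under $A,C_1,\dots,C_d$. It is spanned by the *word vectors* $L_1\cdots L_kb$, where $b$ is a column of $B$ and $L_j\in\{A,C_1,\dots,C_d\}$. Lengths $k\le n-1$ suffice. So $\mathcal R=\mathbb R^n$ is the rank condition

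$$\operatorname{rank}\,(B,\ AB,\ C_1B,\dots,C_dB,\ A^2B,\ AC_1B,\ C_1AB,\dots)=n .$$

For $\sigma>0$, put $\widehat A:=A+\frac{\sigma^2}2\sum_iC_i^2$. Let $\mathcal S_\sigma$ be the smallest subspace $S$ that contains the range of $B$ and satisfies

$$b,\ C_1b,\dots,C_db\in S\ \Longrightarrow\ \widehat Ab\in S . \tag{3.1}$$

Clearly $\mathcal S_\sigma\subset\mathcal R$. The space $\mathcal S_\sigma^\perp$ is the obstruction of [2, 8, 13] for the Itô form of (1.2) with $Z=\sigma w$. In example (1.1), $\mathcal R=\mathbb R^2$, while $\mathcal S_\sigma$ is a line for every $\sigma$.

### 3.1 Observability

For an integrable $\mathcal F_T$-measurable $\mathbb R^n$-valued $\eta$, define the dual state $y$ and the observation $z$ by

$$M(t):=E_t\eta,\qquad y(t):=\Psi(t)^\top M(t),\qquad z(t):=B^\top y(t). \tag{3.2}$$

For Brownian noise in its natural filtration, $y$ is the first component of the solution of the adjoint BSDE with terminal value $\Psi(T)^\top\eta$.

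**Definition 3.1.** (i) System (3.2) is *initially observable* if, for all $T>0$ and $q\in(1,\infty)$, there is $c$ such that

$$|y(0)|\le c\,\|z\|_{L^q_{\mathbb F}(0,T)}\quad\text{for all bounded }\eta . \tag{3.3}$$

(ii) It has *unique continuation* if, for all $T>0$, $q>1$ and $\eta\in L^q(\Omega)$, the identity $z=0$ a.e. implies $\eta=0$.

**Theorem 3.2.** *Assume (H).*

*(i) If $Z$ is regular with $\sigma>0$, and $\mathcal S_\sigma=\mathbb R^n$, then (3.2) is initially observable.*

*(ii) If $Z$ is singular and $\mathcal R=\mathbb R^n$, then (3.2) has unique continuation.*

*(iii) If (P) holds and $\mathcal R=\mathbb R^n$, then (3.2) is initially observable. For fixed $T$ and $q$, the constant in (3.3) is uniform over compact sets of coefficients that satisfy the rank condition.*

### 3.2 Null and approximate controllability

Fix $p\in(1,\infty)$. None of the criteria below depends on $p$.

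**Definition 3.3.** (i) System (1.2) is *null controllable* if, for every $T>0$ and $x_0$, some $u\in L^p_{\mathbb F}(0,T)$ gives $x(T)=0$ almost surely.

(ii) It is *approximately controllable* if, for every $T>0$ and $x_0$, the states $x(T)$ produced by bounded progressively measurable controls are dense in $L^p(\Omega,\mathcal F_T;\mathbb R^n)$.

Our main result is the following dichotomy.

**Theorem 3.4.** *Assume (H), and that the paths of $Z$ are not almost surely absolutely continuous.*

*(i) If $Z$ is regular, then null controllability, approximate controllability and $\mathcal S_\sigma=\mathbb R^n$ are equivalent.*

*(ii) If $Z$ is singular, then approximate controllability is equivalent to $\mathcal R=\mathbb R^n$.*

*(iii) If (P) holds, then null controllability is also equivalent to $\mathcal R=\mathbb R^n$.*

In particular, under these hypotheses the single system (1.1) detects the semimartingale property: it is approximately controllable if and only if $Z$ is singular.

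**Corollary 3.5.** *In cases (a) and (b), let $\mathbb F$ be the natural filtration.*

*(a) Let $Z=W^H$ with $H\ne1/2$, and $H>1/4$ if $d\ge2$. Then both properties are equivalent to $\mathcal R=\mathbb R^n$.*

*(b) Let $Z=w+W^H$. For $H\in(1/2,3/4)$, both properties are equivalent to $\mathcal R=\mathbb R^n$. For $H\in(3/4,1)$, both are equivalent to $\mathcal S_1=\mathbb R^n$. For $H=3/4$, approximate controllability is equivalent to $\mathcal R=\mathbb R^n$.*

*(c) Let $Z$ be the restriction to $[0,\infty)$ of a two-sided Brownian motion $w$. For a fixed $0<|\nu|<1/2$, take as side information*

$$\Xi^i(t)=\int_{\mathbb R}\big((s-t)_+^\nu-s_+^\nu\big)\,dw^i(s).$$

*Then both properties are equivalent to $\mathcal R=\mathbb R^n$.*

Part (c) shows that changing the filtration alone can change the criterion.

We next consider the cost. Give a word vector with $k$ factors $A$ and $k'$ factors from $\{C_i\}$ the weight $k+k'H$. Let $\mathcal R_r$ be the span of the word vectors of weight at most $r$. Let $\Pi_r$ be the orthogonal projection onto $\mathcal R_r\ominus\sum_{r'<r}\mathcal R_{r'}$. Only finitely many $\Pi_r$ are nonzero.

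**Theorem 3.6.** *In the setting of Corollary 3.5(a), assume $\mathcal R=\mathbb R^n$. Uniformly in $T\in(0,1]$ and $x_0\in\mathbb R^n$,*

$$\inf\big\{\|u\|_{L^2_{\mathbb F}(0,T)}:x(T)=0\big\}\asymp\sum_rT^{-\frac12-r}\,|\Pi_rx_0| .$$

*The lower bound also holds for controls that are not adapted.*

For (1.1), the worst-case cost is therefore of order $T^{-1/2-H}$, compared with $T^{-3/2}$ without noise. The last theorem shows that (P) cannot be replaced by singularity in Theorem 3.4(iii).

**Theorem 3.7.** *Let $d=1$ and $Z=w+W^{3/4}$, with the natural filtration. Then (1.2) is null controllable if and only if $\mathcal S_1=\mathbb R^n$. In particular, (1.1) is approximately controllable but not null controllable.*

**Remark 3.8.** (i) *Control in the diffusion.* Replace $C_ix$ by $C_ix+D_iu$, and use absolutely continuous controls with $u(0)=0$ and $\dot u\in L^p_{\mathbb F}$. Apply Theorem 3.4 to the state $(x,u)$ with control $\dot u$. Under (H) and (P), null controllability then holds exactly when the smallest subspace invariant under $A$ and the $C_i$ that contains the ranges of $B,D_1,\dots,D_d$ is $\mathbb R^n$.

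(ii) *Scope.* When $\mathcal S_\sigma\ne\mathbb R^n$, Theorems 3.4(i) and 3.7 assert failure only for short horizons, depending on $p$. We do not treat absolutely continuous noise. Apart from Theorem 3.7, we do not characterize null controllability for singular noises that violate (P).

## 4 The proof of Theorem 3.2

Rescaling time preserves the hypotheses and the two subspaces, so we take $T=1$. Inequality (3.3) on a short horizon implies it on longer ones. Hence in (i) we may assume that (2.3) holds on $[0,1]$. It also suffices to treat $q\in(1,2]$.

The coefficients range over a compact set $\mathcal K$, which is a single point in (i) and (ii). In this section a *vector* is a continuous map $b:\mathcal K\to\mathbb R^n$, and $z_b(s):=\langle y(s),b\rangle$. All constants are independent of $\eta$ and uniform over $\mathcal K$.

Since $\Phi$ is not bounded, each estimate loses some integrability. We account for this by letting the exponent grow with time. Put $q_0:=(1+q)/2$ and $\theta:=1/q_0-1/q$, and define

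$$\frac1{q(t)}:=\frac1{q_0}-\theta t,\qquad N_t(f):=\int_{1/2}^t\|f(s)\|_{q(t)}\,ds,\qquad\mathfrak m(t):=\|M(t)\|_{q(t)} .$$

Both $N_t(f)$ and $\mathfrak m(t)$ are nondecreasing in $t$.

Throughout, $3/4\le t<t'\le1$, $h:=t'-t$ and $t'':=(t+t')/2$. The symbol $\Lambda$ denotes any quantity of the form $\exp(ch^{-c})$. Hölder's inequality with exponent $1/(\theta h)$ gives

$$\|\xi\zeta\|_{q(t)}\le\Lambda\rho\,\|\zeta\|_{q(t')}\quad\text{whenever }\xi=\mathcal O(\rho). \tag{4.1}$$

**Step 1: The basic inequality.** Let $0<\varepsilon\le h$, and let $b_1=b,b_2,\dots,b_L$ be vectors. Let $\zeta_k(s)=\mathcal O(1)$ be $\mathcal F_{s+\varepsilon}$-measurable scalars, and put

$$D(s):=\Phi(s,s+\varepsilon)\sum_k\zeta_k(s)b_k-b .$$

Suppose that $D(s)=\mathcal O(\rho)$ and $E_sD(s)=D_0(s)+\mathcal O(\rho')$. We claim that

$$N_t(\langle y,D_0\rangle)\le\Lambda\Big(\sum_kN_{t'}(z_{b_k})+(\rho\sqrt\varepsilon+\rho')\,\mathfrak m(t')\Big). \tag{4.2}$$

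Since $\Psi(s+\varepsilon)=\Psi(s)\Phi(s,s+\varepsilon)$, we have

$$\sum_k\zeta_k(s)z_{b_k}(s+\varepsilon)=\big\langle M(s+\varepsilon),\Psi(s)(b+D(s))\big\rangle .$$

Applying $E_s$ gives

$$\langle y(s),E_sD(s)\rangle=E_s\sum_k\zeta_k(s)z_{b_k}(s+\varepsilon)-z_b(s)-E_s\langle\Delta_\varepsilon M(s),\Psi(s)D(s)\rangle .$$

By (4.1), the claim follows once we show

$$\int_{1/2}^t\|\Delta_\varepsilon M(s)\|_{q(t')}\,ds\le c\sqrt\varepsilon\,\mathfrak m(t'). \tag{4.3}$$

Fix $s_0\in[0,\varepsilon)$. Because $q_0\le q(t')\le2$, the Minkowski and Burkholder inequalities give

$$\sum_{j:\,s_0+j\varepsilon\le t}\|\Delta_\varepsilon M(s_0+j\varepsilon)\|_{q(t')}^2\le\Big\|\Big(\sum_{j:\,s_0+j\varepsilon\le t}|\Delta_\varepsilon M(s_0+j\varepsilon)|^2\Big)^{1/2}\Big\|_{q(t')}^2\le c\,\mathfrak m(t')^2 .$$

Integrating in $s_0$ and using the Cauchy–Schwarz inequality proves (4.3).

**Step 2: Three consequences.**

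*(a) The matrices $C_i$.* Take $L=1$ and $\zeta_1=1$. By (2.1), we may use $\rho=V(\varepsilon)^{1/2}$, $D_0=-\sum_i\mu^i_\varepsilon C_ib$ and $\rho'=V(\varepsilon)$. With $v:=(z_{C_1b},\dots,z_{C_db})$, we obtain

$$N_t(\langle v,\mu_\varepsilon\rangle)\le\Lambda\big(N_{t'}(z_b)+V(\varepsilon)\,\mathfrak m(t')\big). \tag{4.4}$$

*(b) The matrix $A$.* Let $b$ be a word vector. Consider the module generated by all $C_{i_1}\cdots C_{i_k}b$, $k\ge0$, over the ring of polynomials in the entries of $A,B,C_i$. By Hilbert's basis theorem, it is generated by finitely many of these vectors, say $b_1=b,\dots,b_L$. The matrix $\mathbf b:=(b_1,\dots,b_L)$ therefore satisfies $C_i\mathbf b=\mathbf b\widetilde C_i$, with $\widetilde C_i$ bounded on $\mathcal K$.

Let $\Theta$ and $\widetilde\Theta$ be the fundamental matrices with zero drift and noise coefficients $C_i$ and $\widetilde C_i$, respectively. Then $\Theta(r,s)\mathbf b=\mathbf b\widetilde\Theta(r,s)$. Take $(\zeta_k(s))_k$ to be the first column of $\widetilde\Theta(s+\varepsilon,s)$. Duhamel's formula gives

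$$D(s)=\Phi(s,s+\varepsilon)\Theta(s+\varepsilon,s)b-b=-\int_s^{s+\varepsilon}\Phi(s,r)A\,\Theta(r,s)b\,dr=-\varepsilon Ab+\mathcal O(\varepsilon^{1+\alpha}).$$

The identities used here hold for piecewise linear drivers and pass to the limit. By (4.2),

$$N_t(z_{Ab})\le\Lambda\Big(\varepsilon^{-1}\sum_kN_{t'}(z_{b_k})+\varepsilon^\alpha\,\mathfrak m(t')\Big). \tag{4.5}$$

*(c) The Brownian rule.* Put $R(s):=\Phi(s+\varepsilon,s)-I-\sum_iC_i\Delta_\varepsilon Z^i(s)$. Suppose that

$$V(\varepsilon)=O(\varepsilon),\qquad E_sR(s)=\varepsilon\widehat A+\mathcal O(\varepsilon^{5/4}). \tag{4.6}$$

Choose $\sum_k\zeta_kb_k=b+\sum_i\Delta_\varepsilon Z^i(s)\,C_ib$. Then $D(s)=-\Phi(s,s+\varepsilon)R(s)b=\mathcal O(\varepsilon)$, and $E_sD(s)=-\varepsilon\widehat Ab+\mathcal O(\varepsilon^{5/4})$. Hence

$$N_t(z_{\widehat Ab})\le\Lambda\Big(\varepsilon^{-1}\Big[N_{t'}(z_b)+\sum_iN_{t'}(z_{C_ib})\Big]+\varepsilon^{1/4}\,\mathfrak m(t')\Big). \tag{4.7}$$

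Condition (4.6) holds under (2.3). Indeed, the Wong–Zakai theorem gives

$$R(s)=\int_s^{s+\varepsilon}\widehat A\,\Phi(r,s)\,dr+\sum_i\int_s^{s+\varepsilon}C_i\big(\Phi(r,s)-I\big)\big(\sigma\,dw^i(r)+a^i(r)\,dr\big).$$

The Itô integrals have zero conditional mean, and the remaining terms equal $\varepsilon\widehat A+\mathcal O(\varepsilon^{3/2})$.

**Step 3: The proof of (ii).** Suppose that $z_b=0$ a.e. on $(1/2,1)\times\Omega$. By (4.4) and Lemma 2.3,

$$\sum_{j:\,\varepsilon_j\le h}N_t(\langle v,g_j\rangle)<\infty .$$

So, for a.e. $s\in(1/2,t)$, we have $G_k(s)^\top v(s)\to0$ almost surely. By (2.5), almost surely $s_{\min}(G_k(s))>1/(8d^2)$ for infinitely many $k$. Hence $v(s)=0$. Since $t<1$ is arbitrary, every $z_{C_ib}$ vanishes.

If $b$ is a word vector, repeating this argument shows that all $z_{b_k}$ in (4.5) vanish. Letting $\varepsilon\to0$ there gives $z_{Ab}=0$.

Thus $z=0$ implies $z_b=0$ for all word vectors, so $y=0$ and $M=0$ a.e. on $(1/2,1)\times\Omega$. Since the $Y^i$ are continuous, $\mathcal F_1=\bigvee_{s<1}\mathcal F_s$. Therefore $\eta=\lim_{s\uparrow1}M(s)=0$.

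**Step 4: Observed vectors.** From now on $\eta$ is bounded. Call a vector $b$ *observed* if there is $K\ge1$ such that

$$N_t(z_b)\le\delta^{-K}N_1(z)+\delta\,\mathfrak m(t')\quad\text{for all }t,t'\text{ and }0<\delta\le\exp(-Kh^{-K}). \tag{4.8}$$

The columns of $B$ are observed. We claim that $b$ is observed whenever $b_1,\dots,b_L$ are observed and, for some $c_1\ge1$ and $\gamma\in(0,1]$,

$$N_t(z_b)\le\Lambda\Big(\varepsilon^{-c_1}\sum_kN_{t'}(z_{b_k})+\varepsilon^\gamma\mathfrak m(t')\Big)\quad\text{for }0<\varepsilon\le\exp(-c_1h^{-c_1}). \tag{4.9}$$

To see this, let $K$ work for all $b_k$. Apply (4.9) on $(t,t'')$ with $\varepsilon=\delta^{2/\gamma}$. Then apply (4.8) to each $b_k$ on $(t'',t')$, with $\varepsilon^{c_1+\gamma}$ in place of $\delta$. The result is

$$N_t(z_b)\le(L+1)\Lambda\big(\delta^{-c}N_1(z)+\delta^2\mathfrak m(t')\big).$$

If $\delta\le\exp(-K'h^{-K'})$ with $K'$ large, both applications are allowed and $(L+1)\Lambda\le\delta^{-1}$. This proves the claim. In particular, linear combinations of observed vectors with coefficients continuous on $\mathcal K$ are observed.

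**Step 5: All vectors are observed in cases (i) and (iii).** In case (i), (4.7) and Step 4 show that the observed vectors form a subspace satisfying (3.1). It contains $\mathcal S_\sigma=\mathbb R^n$. Only (4.6) has been used here.

Now assume (P), and let $b$ be observed. We show that each $C_ib$ is observed. Use $\gamma$ from Lemma 2.2(b) and $\varepsilon_j=\kappa^{2j}$. Given a small $\varepsilon\le h$, let $k$ be the least integer with $\varepsilon_{kd}\le\varepsilon$. Put $J:=\{kd+1,\dots,2kd\}$. For $j\in J$ we have $\varepsilon^3\le\varepsilon_j\le\varepsilon$, and summing geometric series gives

$$\sum_{j\in J}\pi_j^{-1}\le c\varepsilon^{-3},\qquad\sum_{j\in J}V(\varepsilon_j)/\pi_j\le c\varepsilon^{2\gamma}. \tag{4.10}$$

Let $\Omega_s$ be the event that all of $G_{k+1}(s),\dots,G_{2k}(s)$ have least singular value at most $\varepsilon^\gamma$. By (2.5),

$$P(\Omega_s)\le(4d^2\varepsilon^\gamma)^k\le\varepsilon^{\gamma k/2}.$$

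If $\varepsilon\le\exp(-c/h)$ with $c$ large, then $k\theta h\ge4$. In that case Hölder's inequality and (4.1) give

$$\|1_{\Omega_s}v(s)\|_{q(t)}\le P(\Omega_s)^{\theta h/2}\,\|v(s)\|_{q(t'')}\le\Lambda\varepsilon^\gamma\,\mathfrak m(t').$$

Outside $\Omega_s$ we have $|v(s)|\le\varepsilon^{-\gamma}\sum_{j\in J}|\langle v(s),g_j(s)\rangle|$. Combining these bounds with (4.4) and (4.10), we get

$$N_t(v)\le\Lambda\big(\varepsilon^{-4}N_{t'}(z_b)+\varepsilon^\gamma\mathfrak m(t')\big).$$

By Step 4, each $C_ib$ is observed.

If $b$ is an observed word vector, it follows that all $b_k$ in (4.5) are observed, and hence so is $Ab$. By induction, all word vectors are observed.

Let $\mathsf G:=\sum bb^\top$, summed over the word vectors of length at most $n-1$. By the rank condition, $\mathsf G$ has a continuous inverse on $\mathcal K$. Hence every vector $e=\sum\langle b,\mathsf G^{-1}e\rangle b$ is observed.

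**Step 6: Completion of the proof.** For $s\in[t,t'']$, the identity $M=\Phi^\top y$ gives

$$\mathfrak m(t)\le\|M(s)\|_{q(t)}\le\Lambda\|y(s)\|_{q(t'')}.$$

Integrating, we get $\mathfrak m(t)\le\Lambda N_{t''}(y)$. Apply (4.8) on $(t'',t')$ to the coordinate vectors, with $\delta^2$ in place of $\delta$. For a larger $K$, we obtain the weak observability inequality

$$\mathfrak m(t)\le\delta^{-K}N_1(z)+\delta\,\mathfrak m(t')\qquad\big(0<\delta\le\exp(-Kh^{-K})\big).$$

Take $t_k:=1-1/(4k)$, so that $t_{k+1}-t_k\ge1/(8k^2)$, and take $\delta_k:=\exp(-K(8k^2)^K)$. Since $\mathfrak m(t_k)\le\|\eta\|_q$, iteration gives

$$|y(0)|=|E\eta|\le\mathfrak m(t_1)\le N_1(z)\sum_{k\ge1}\delta_1\cdots\delta_{k-1}\,\delta_k^{-K}.$$

The series converges, because $\sum_{j<k}j^{2K}$ is of order $k^{2K+1}$. Finally, $N_1(z)\le\|z\|_{L^q_{\mathbb F}(0,1)}$. This proves (i) and (iii). ∎

## 5 The proofs of the controllability results

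**Proof of Theorem 3.4.** Let $q$ be the exponent conjugate to $p$.

**Step 1: Sufficiency.** By (2.2),

$$E\langle\Psi(T)x(T),\eta\rangle=\langle x_0,E\eta\rangle+E\int_0^T\langle u,z\rangle\,dt . \tag{5.1}$$

This holds if $u\in L^p_{\mathbb F}(0,T)$ and $\eta$ is bounded. It also holds if $u$ is bounded and $\eta\in L^{q_1}$ for some $q_1>1$.

Suppose that (3.3) holds. Then $z\mapsto-\langle x_0,E\eta\rangle$ is a well-defined bounded functional on a subspace of $L^q_{\mathbb F}(0,T)$. By the Hahn–Banach theorem, it is represented by some $u$ with $\|u\|_{L^p_{\mathbb F}(0,T)}\le c|x_0|$. By (5.1), $x(T)=0$. Thus Theorem 3.2 gives null controllability in (i) and (iii), for every $p$.

For (ii), let $\zeta\in L^q(\Omega,\mathcal F_T;\mathbb R^n)$ annihilate all states reached from $0$ by bounded controls. Then $\eta:=\Phi(T)^\top\zeta$ belongs to $L^{q_1}$ for $1<q_1<q$, and (5.1) gives $z=0$. Unique continuation gives $\zeta=0$, which proves approximate controllability.

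It remains to prove approximate controllability in (i). Fix $t<T$. By stationarity and null controllability, there is a matrix process $U\in L^{4p}_{\mathbb F}(t,T)$ with

$$\int_t^T\Phi(t,s)BU(s)\,ds=-I .$$

For bounded $\mathcal F_t$-measurable $\xi$, the control $u=1_{(t,T)}U\Phi(t)(x_0-\xi)$ lies in $L^{2p}_{\mathbb F}(0,T)$ and gives $x(T)=\Phi(T)\xi$. As $t$ and $\xi$ vary, these states are dense in $L^p$. Truncating $u$ produces bounded controls whose final states converge to $\Phi(T)\xi$ in $L^p$.

**Step 2: Necessity of $\mathcal R=\mathbb R^n$.** The matrices $\Phi(t,s)$ preserve $\mathcal R$. Hence $x(T)\in\Phi(T)x_0+\mathcal R$ for every control. If $\mathcal R\neq\mathbb R^n$, both properties fail.

**Step 3: An unobserved Brownian solution.** We use the construction of [2, 8, 13]. Suppose that $S:=\mathcal S_\sigma\ne\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto $S^\perp$. By (3.1), on $S$ the map $\Pi\widehat A$ vanishes wherever all $\Pi C_i$ vanish. So there are linear maps $L_i$ of $S^\perp$ with $\Pi\widehat A=\sum_iL_i\Pi C_i$ on $S$. Consequently $F:=-\widehat A^\top+\sum_iC_i^\top L_i^\top$ maps $S^\perp$ into itself.

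Assume in this step that $Z/\sigma$ is a Brownian motion in some filtration. For $0\ne x_0\in S^\perp$, solve in $S^\perp$ the Itô equation

$$dy=Fy\,dt-\sigma^{-2}\sum_iL_i^\top y\,dZ^i,\qquad y(0)=x_0 .$$

By Itô's formula, $M:=\Phi^\top y$ is a martingale with all moments. Also $B^\top y=0$. Therefore, for every adapted $u\in L^{p_1}((0,T)\times\Omega)$ with $p_1>1$,

$$E\Big\langle M(T),\,x_0+\int_0^T\Psi Bu\,dt\Big\rangle=|x_0|^2 . \tag{5.2}$$

**Step 4: Necessity of $\mathcal S_\sigma=\mathbb R^n$ in (i).** The process $a$ in (2.3) is Gaussian and bounded in $L^2$. By Jensen's inequality, for each $c$ we have $E\exp(c\int_0^T|a|^2dt)<\infty$ when $T$ is small.

Fix $p_1\in(1,p)$. For small $T$, Girsanov's theorem gives a probability $Q$ under which $Z/\sigma$ is a Brownian motion on $[0,T]$, with $dQ/dP\in L^{p/(p-p_1)}(P)$. Then $L^p(P)$ embeds in $L^{p_1}(Q)$. If $\mathcal S_\sigma\ne\mathbb R^n$, applying (5.2) under $Q$ gives

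$$|x_0|^2=E_Q\langle y(T),x(T)\rangle\le c\|x(T)\|_p$$

for every $u\in L^p_{\mathbb F}(0,T)$. Both properties therefore fail. ∎

**Proof of Corollary 3.5.** Lemma 2.1 gives (H), so it remains to estimate $\pi$.

(a) We have $\pi(t,\varepsilon)\le\varepsilon^H$. Consecutive increments of length $\varepsilon$ have correlation $2^{2H-1}-1\ne0$. Hence $\pi(t,\varepsilon)\ge|2^{2H-1}-1|\varepsilon^H$ for $\varepsilon\le t$, and (P) holds with $\beta=H$.

(b) For deterministic $f$, we have $\|\int_0^tf\,dZ^1\|_2\asymp\|f\|_{L^2(0,t)}$, because the kernel $|r|^{2H-2}$ is locally integrable. The covariance of this integral with $\Delta_\varepsilon Z^1(t)$ is $\int_0^tf(t-r)k_\varepsilon(r)\,dr$, where

$$k_\varepsilon(r)=H\big((r+\varepsilon)^{2H-1}-r^{2H-1}\big)\asymp\varepsilon(r+\varepsilon)^{2H-2}.$$

Therefore

$$\pi(t,\varepsilon)\asymp\|k_\varepsilon\|_{L^2(0,t)}\asymp\begin{cases}\varepsilon^{2H-1/2},&H<3/4,\\ \varepsilon\sqrt{\log(1/\varepsilon)},&H=3/4,\\ \varepsilon,&H>3/4.\end{cases}$$

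In the three cases, respectively, (P) holds, $Z$ is singular, and $Z$ is regular with $\sigma=1$.

(c) The increment $\Xi^1(t)-\Xi^1(t-\varepsilon)$ has norm $c\varepsilon^{\nu+1/2}$. Its covariance with $\Delta_\varepsilon w^1(t)$ is $(2-2^{1+\nu})\varepsilon^{1+\nu}/(1+\nu)\neq0$. Since also $\pi(t,\varepsilon)\le\varepsilon^{1/2}$, (P) holds with $\beta=1/2$. ∎

**Proof of Theorem 3.6.** Put $\mathsf D_T:=\sum_rT^r\Pi_r$ and

$$\widetilde x(t):=\mathsf D_T^{-1}x(Tt),\qquad\widetilde u(t):=Tu(Tt),\qquad\widetilde Z(t):=T^{-H}Z(Tt).$$

The process $\widetilde Z$ is again a fractional Brownian motion. The range of $B$ is $\mathcal R_0$, so $\mathsf D_T^{-1}B=B$. Hence $\widetilde x$ solves (1.2) on $[0,1]$ with coefficients

$$A_T:=T\mathsf D_T^{-1}A\mathsf D_T,\qquad B,\qquad C_{i,T}:=T^H\mathsf D_T^{-1}C_i\mathsf D_T .$$

Since $A\mathcal R_r\subset\mathcal R_{r+1}$ and $C_i\mathcal R_r\subset\mathcal R_{r+H}$, these matrices converge as $T\to0$.

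A word vector $b$ of weight $r$ becomes $T^r\mathsf D_T^{-1}b$, which tends to $\Pi_rb$. These limits span $\mathbb R^n$. So the rescaled systems, together with their limit, form a compact set of coefficients satisfying the rank condition.

Theorem 3.2(iii) and Step 1 of the proof of Theorem 3.4 give a null control with $\|\widetilde u\|_{L^2}\le c|\mathsf D_T^{-1}x_0|$, uniformly in $T$. Conversely, for any null control, adapted or not, (2.2) gives

$$|\mathsf D_T^{-1}x_0|\le E\int_0^1|\widetilde\Psi B\widetilde u|\,dt\le c\|\widetilde u\|_{L^2}.$$

Since $\|u\|_{L^2}=T^{-1/2}\|\widetilde u\|_{L^2}$, the theorem follows. ∎

**Proof of Theorem 3.7.** Write $C=C_1$, and let $\Phi(t;f)$ and $\Psi(t;f)$ denote the matrices driven by a continuous path $f$ (see the Appendix).

**Step 1: Sufficiency.** Formula (6.1) and $\Delta_\varepsilon W^{3/4}=\mathcal O(\varepsilon^{3/4})$ give

$$R(s)=\varepsilon A+\tfrac12C^2(\Delta_\varepsilon w(s))^2+\mathcal O(\varepsilon^{5/4}).$$

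The increment $\Delta_\varepsilon w(s)$ is independent of $\mathcal F_s$, so (4.6) holds with $\sigma=1$. Steps 4–6 of Section 4 give initial observability when $\mathcal S_1=\mathbb R^n$, and null controllability follows.

**Step 2: Removing low frequencies.** The noise $\dot W^{3/4}$ has spectral density $c|\omega|^{-1/2}$. For $\lambda\ge2$, split $W^{3/4}$ into independent parts with frequencies $|\omega|\le\lambda$ and $|\omega|>\lambda$. Let $X^\lambda$ be the second part, and put $Z^\lambda:=w+X^\lambda$. Then

$$E|X^\lambda(t)|^2\le c\int_\lambda^\infty\omega^{-5/2}\,d\omega\le c\lambda^{-3/2}.$$

The covariance of $Z^\lambda$ is dominated by that of $Z$. So the moment bounds for its fundamental matrix, proved in the Appendix, are uniform in $\lambda$. Differentiation for smooth paths, followed by a passage to the limit, gives

$$\Psi(t;Z^\lambda)e^{CX^\lambda(t)}\Phi(t;w)=I+\int_0^t\Psi(s;Z^\lambda)\big(e^{CX^\lambda(s)}A-Ae^{CX^\lambda(s)}\big)\Phi(s;w)\,ds .$$

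Hence, uniformly for $t\le1$,

$$\Psi(t;Z^\lambda)-\Psi(t;w)=\mathcal O(\lambda^{-3/4}). \tag{5.3}$$

**Step 3: The change of law.** Let $T\le1$. On $L^2(0,T)$, the covariance operators of $\dot Z^\lambda$ and $\dot Z$ have the form $\Sigma$ and $\Sigma+\mathsf K$. Here $\Sigma\ge I$ is bounded, and $\mathsf K\ge0$ has kernel

$$c\int_{|\omega|\le\lambda}e^{i\omega(t-s)}|\omega|^{-1/2}\,d\omega .$$

The part $|\omega|\le1$ of this kernel is bounded. Applying Plancherel's theorem to the rest gives $\|\mathsf K\|_{HS}^2\le c(1+T\log\lambda)$.

Let $\nu_j\ge0$ be the eigenvalues of $\Sigma^{-1/2}\mathsf K\Sigma^{-1/2}$, so that $\sum_j\nu_j^2\le\|\mathsf K\|_{HS}^2$. By the Feldman–Hájek theorem, the law of $Z^\lambda$ has a density $\mathcal L$ with respect to that of $Z$. This density is the product of the densities of $N(0,1)$ with respect to $N(0,1+\nu_j)$. Thus, for $r\ge1$,

$$E\,\mathcal L(Z)^r=\prod_j\frac{(1+\nu_j)^{r/2}}{(1+r\nu_j)^{1/2}}\le\exp\Big(\frac{r^2}4\sum_j\nu_j^2\Big)\le c(r)\,\lambda^{cr^2T}. \tag{5.4}$$

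**Step 4: Necessity.** Let $0\ne x_0\in\mathcal S_1^\perp$, and suppose that $u\in L^p_{\mathbb F}(0,T)$ steers $x_0$ to zero. Write $u(t)=\mathbf u(t,Z)$ a.e., with $\mathbf u$ a progressively measurable functional of the path. Put $u^\lambda:=\mathbf u(\cdot,Z^\lambda)$. By absolute continuity,

$$x_0+\int_0^T\Psi(t;Z^\lambda)Bu^\lambda(t)\,dt=0\quad\text{almost surely}.$$

Fix $p_1\in(1,p)$. By (5.4) and Hölder's inequality, $\|u^\lambda\|_{L^{p_1}}\le c\lambda^{c_pT}$, where $c_p$ does not depend on $T$, $u$ or $\lambda$.

The process $u^\lambda$ is adapted to the filtration of $(w,X^\lambda)$, in which $w$ is a Brownian motion. Apply (5.2) to the system driven by $w$, and use (5.3):

$$|x_0|^2=E\Big\langle M(T),\int_0^T\big(\Psi(t;w)-\Psi(t;Z^\lambda)\big)Bu^\lambda(t)\,dt\Big\rangle\le c\lambda^{c_pT-3/4}.$$

If $c_pT<3/4$, letting $\lambda\to\infty$ gives a contradiction. The statement about (1.1) now follows from Corollary 3.5(b). ∎

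## 6 Appendix: Proof of Lemma 2.1

We work on a fixed interval $[0,T]$.

**Step 1: The proof of (b).** For a smooth scalar path $f$, the matrix $e^{-Cf}\Phi$ solves a linear differential equation that contains no derivative of $f$. Hence $\Phi$ extends continuously to all continuous paths, in the uniform norm, and

$$\Phi(t,s)=e^{C(f(t)-f(s))}+\int_s^te^{C(f(t)-f(r))}A\,\Phi(r,s)\,dr . \tag{6.1}$$

Let $\mathsf n(f)$ be the largest number of non-overlapping subintervals over each of which $f$ changes by at least $1$. Then $[0,T]$ splits into at most $\mathsf n(f)+1$ intervals on which $f$ oscillates by at most $2$. Gronwall's inequality on each of them gives $|\Phi(t,s)|\le e^{c(\mathsf n(f)+1)}$. Moreover,

$$\mathsf n(f+g)\le\mathsf n(2f)+(2|g|_{q\text{-var}})^q .$$

By (H1) and Kolmogorov's criterion, there is $\mathsf n_0$ with $P(\mathsf n(2Z)\le\mathsf n_0)\ge1/2$. Borell's Gaussian isoperimetric inequality and the assumed embedding give

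$$P\big(\mathsf n(Z)>\mathsf n_0+(cr)^q\big)\le e^{-r^2/2}\qquad(r>0).$$

This is the argument of [3] in the scalar case. Since $q<2$, it follows that $\Phi(t,s)=\mathcal O(1)$, and (6.1) then gives (2.1). The constants depend on $Z$ only through (H1) and the norm of the embedding. They therefore remain valid for Gaussian processes with smaller covariance.

For $W^H$, the embedding holds for every $q>(H+1/2)^{-1}$ if $H\le1/2$, and for $q=1$ if $H\ge1/2$; see [6] and [7, Chapter 15]. It also holds with $q=1$ for $w+W^H$ with $H>1/2$.

**Step 2: The proof of (a).** Put $\alpha=\min\{H,1/2\}$, so that $V(\varepsilon)\asymp\varepsilon^{2\alpha}$. Take $p_0\in(1/\alpha,4)$ close to $1/\alpha$. The exponent $q<2$ above can then be chosen with $1/p_0+1/q>1$. We use three published facts.

1. The covariance has two-dimensional $1/(2\alpha)$-variation at most $c|t-s|^{2\alpha}$ on $[s,t]^2$. Consequently, the piecewise linear interpolations converge in probability to a geometric $p_0$-rough path $\mathbf Z$, and $\omega_{s,t}:=\|\mathbf Z\|_{p_0\text{-var};[s,t]}$ satisfies $\|\omega_{s,t}\|_r\le c\sqrt r\,|t-s|^\alpha$ [7, Chapter 15].

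2. Linear rough differential equations are well posed and depend continuously on the driver. When $\omega_{s,t}\le1$, the Euler estimate bounds the remainder in (2.1), in either time direction, by $c(\omega_{s,t}^2+|t-s|)$ [7, Chapter 10].

3. The number $\mathsf n$ of successive intervals on which the $p_0$-variation of $\mathbf Z$ reaches $1$ satisfies $P(\mathsf n>k)\le c\exp(-k^{2/q}/c)$ [3].

Multiplying over these successive intervals gives $|\Phi(t,s)|\le e^{c(\mathsf n+1)}=\mathcal O(1)$. Whether or not $\omega_{s,t}\le1$, the remainder in (2.1) is thus at most

$$e^{c(\mathsf n+1)}\big(\omega_{s,t}^2+|t-s|\big)=\mathcal O(|t-s|^{2\alpha}).$$

This proves (H). ∎
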